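# Oracle consistency and the price of adaptation in variable selection with independent Gaussian components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection is considered for independent Gaussian components with known covariance, of which $m\ge1$ are non-signals and $s$ are signals of arbitrary magnitudes. A proper prior is constructed that uses neither $m$, $s$, nor the magnitudes. Its expected posterior probability of a wrong model is at most $C\sqrt R+e^{-2\sqrt{\log(em)}}$, where $C$ is an absolute constant and $R$ is the expected number of errors of the best threshold for the true parameter. When $m\to\infty$, the posterior is consistent if and only if the true model can be recovered by an oracle that is told the number and magnitudes of the signals. If $s\le m^{\kappa^2}$, a version of the prior tuned to $\kappa$ raises the exponent $1/2$ to $(1+\kappa)/(1+2\kappa)$. For scalar components, no procedure whose remainder vanishes as $m\to\infty$ can improve these exponents, and the order $\sqrt{\log m}$ in the remainder is also optimal. The prior is non-local, and is meant for model choice rather than estimation.

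KEY WORDS: Variable selection; posterior consistency; exact recovery; oracle inequality; step-down testing.

ABBREVIATED TITLE: Oracle consistency in variable selection.

## 1 Introduction

A multiplicity adjustment must be severe enough to exclude the largest of many non-signals, and mild enough to retain the smallest of the signals. The range of adjustments that do both depends on the unknown parameter, and may be arbitrarily narrow. This article asks whether one prior can succeed every time such a range exists.

The starting point is Theorem 1 of Spitzner (2014), which gives sufficient conditions for the posterior probability of the true model to tend to one when the components are independent and Gaussian. Prior model probabilities are there calibrated by imaginary "neutral data," which must lie between two bounds that depend on the true model. With $m$ non-signals and $s$ signals, the bounds are compatible only if every standardized signal has squared magnitude above $4\log m+4\log s$. Adjustment through prior model probabilities is also studied by Scott and Berger (2010), and adjustments of Poisson type by Spitzner (2019) and Yang and Womack (2019). For sufficient conditions for posterior consistency in regression, see Johnson and Rossell (2012), Narisetty and He (2014), and Castillo *et al.* (2015).

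The closest results for independent components are frequentist. Butucea *et al.* (2018) characterize exact recovery over classes of sparse vectors whose signals exceed a level $a$, using a threshold that depends on $s$ and $a$. Without that knowledge, they obtain recovery when $a\ge\sqrt{2\log m}+\sqrt{2\log s}$. Gao and Stoev (2020) attain the first-order boundary by Bonferroni-type procedures. They and Butucea *et al.* (2023) also show that selecting the $s$ largest observations is optimal when $s$ is known, and the latter authors treat vector components. Abraham *et al.* (2024) show that the optimal polynomial error rates inside the recovery region cannot be attained adaptively. Thus the exact limit of recovery is reached in these works by procedures that are told something about the truth, while the adaptive guarantees require a margin above that limit.

The present article removes the margin, for independent Gaussian components with known covariance and $m\to\infty$. One prior is consistent along every parameter sequence for which an oracle, knowing the number and magnitudes of the signals, is consistent. No sparsity is assumed, the magnitudes may all differ, and the dimension of a component may grow at any rate. This follows from a finite-sample inequality that holds at each parameter value. The inequality contains a power of the oracle's risk, and for scalar components the best possible power is determined. It is $1/2$ in general, and $2/3$ when signals do not outnumber non-signals.

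The construction draws on several existing ideas. It is built around a step-down rule in the manner of Holm (1979). Gaps between ordered statistics are used in sequential multiple testing by Song and Fellouris (2017). Connections between stepwise procedures and limits of Bayes rules go back at least to Cohen and Sackrowitz (2005), and priors that avoid the null value are advocated by Johnson and Rossell (2012). The new ingredient is a critical value that moves a fixed fraction of the way toward the weakest signal found so far.

Section 2 defines the benchmark and the prior, and states the main results. Section 3 illustrates them for signals of a common magnitude. Section 4 discusses limitations, and the proofs are collected in the appendix.

## 2 Variable selection by stepwise calibration

The setting is the Gaussian case of Spitzner (2014). The data $\boldsymbol Y$ consist of independent $\nu$-dimensional vectors $\boldsymbol Y_{ij}\sim N(\boldsymbol\theta_i,\boldsymbol\Sigma)$, for $i\le p$ and $j\le n$. As in Theorem 1 of that paper, $\boldsymbol\Sigma$ is treated as known. Sufficient statistics are
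$$\boldsymbol Z_i=n^{1/2}\boldsymbol\Sigma^{-1/2}\bar{\boldsymbol Y}_i\sim N(\boldsymbol\mu_i,\boldsymbol I),\qquad \boldsymbol\mu_i=n^{1/2}\boldsymbol\Sigma^{-1/2}\boldsymbol\theta_i .$$
Call $r_i=\|\boldsymbol Z_i\|$ the *radius* of component $i$.

The model $\mathcal M_A$ asserts that $\boldsymbol\mu_i=\boldsymbol 0$ exactly for $i\in A$. The true model is $\mathcal M^*=\mathcal M_{A^*}$, with $m=|A^*|\ge1$ non-signals and $s=p-m$ signals. A *selector* is a possibly randomized estimator of $A^*$. The posterior is *consistent* along a sequence of problems if $P[\mathcal M^*|\boldsymbol Y]\to1$ in probability.

### 2.1 The oracle benchmark

Let $Q(t)$ be the probability that the radius of a non-signal exceeds $t$, and set
$$G(t)=\sum_{i\notin A^*}P[r_i\le t],\qquad R=R(\boldsymbol\mu)=\inf_{t\ge0}\{mQ(t)+G(t)\}. \tag{1}$$
Thus $R$ is the expected number of errors made by the best threshold for $\boldsymbol\mu$.

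Let $\mathcal O(\boldsymbol\mu)$ be the set of parameters that have the same unordered list of norms $\|\boldsymbol\mu_i\|$ as $\boldsymbol\mu$. An *oracle* is a selector designed with knowledge of that list, and it is judged by its largest error probability over $\mathcal O(\boldsymbol\mu)$. It knows the number and magnitudes of the signals, but not their positions or directions.

### 2.2 Neutral radii and the prior

Fix $\eta\ge2$ and $\kappa\in(0,\infty]$, and put
$$\beta=\frac{\kappa}{1+2\kappa},$$
with $\beta=1/2$ when $\kappa=\infty$. A default setting is $\eta=2$, $\kappa=\infty$. For $k\ge1$, define $t_k$ by $Q(t_k)=1/(2k)$, and let $\delta_k=1/\sqrt{\log(ek)}$.

Suppose the components are examined in decreasing order of radius, that $k$ of them remain, and that the last one flagged had radius $v$. The next is compared with the *neutral radius*
$$c_k(v)=\min\{\,t_k+\eta,\ \ (1-\beta)t_k+\beta v,\ \ v-\delta_k\,\},\qquad c_k(\infty)=t_k+\eta. \tag{2}$$
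Formally, let $r_{(1)}<\dots<r_{(p)}$ be the ordered radii, and let $r_{(p+1)}=\infty$. Say that $k$ *qualifies* if
$$r_{(k)}\le c_k(r_{(k+1)}).$$
Let $\hat m$ be the largest qualifying index, or $0$ if there is none. Let $\hat A$ index the $\hat m$ smallest radii.

The idea behind (2) is that, when $R$ is small, signals come close to the largest non-signal only in crowds. A radius slightly above $t_k$ is therefore flagged only if another flagged radius lies nearby.

The rule is data dependent, but it can be reproduced by a prior that is not. Let $B\ge2$ be a dispersion parameter, and put $b_l=B^{p-l+1}$. A *path* of length $j\in\{0,\dots,p\}$ consists of distinct indices $i_1,\dots,i_j$ and, for each $l\le j$, a pair
$$(\alpha_l,\zeta_l)\in\{(t_k+\eta,\,0),\ \ ((1-\beta)t_k,\,\beta),\ \ (-\delta_k,\,1)\},\qquad k=p-l+1 .$$
Only the first pair is allowed when $l=1$. The pairs are the intercepts and slopes of the three terms in (2). Set
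$$\rho_l=b_l-\zeta_{l+1}b_{l+1}\quad(l<j),\qquad \rho_j=b_j .$$

The prior draws one of the finitely many paths with probability proportional to
$$\exp\Big\{\sum_{l\le j}\big(\rho_l^2/2-b_l\alpha_l\big)\Big\}. \tag{3}$$
Given the path, the $\boldsymbol\mu_{i_l}$ are independent and uniform on the spheres of radii $\rho_l$, and the other means are zero. This is a proper prior on $\boldsymbol\mu$, and it depends only on $p,\nu,\kappa,\eta$ and $B$.

### 2.3 Asymptotic consistency

**Theorem 1.** *There are constants $C=C(\kappa,\eta)$ and $B_0=B_0(p,\nu,\kappa,\eta)$ such that the following hold for all $n,p,\nu$, all $B\ge B_0$, and every $\boldsymbol\mu$ with $m\ge1$.*

*(i) Under the prior of Section 2.2,*
$$E_{\boldsymbol\mu}\big\{1-P[\mathcal M^*|\boldsymbol Y]\big\}\le C\,R^{\beta}+e^{-\eta\sqrt{\log(em)}}. \tag{4}$$

*(ii) If $\kappa<\infty$ and $s\le m^{\kappa^2}$, then (4) holds with $R^{1-\beta}=R^{(1+\kappa)/(1+2\kappa)}$ in place of $R^\beta$.*

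*(iii) Every selector has error probability at least $(1-e^{-R/2})^2$ at some point of $\mathcal O(\boldsymbol\mu)$.*

*Consequently, along any sequence of problems with $m\to\infty$ and $B\ge B_0$, with $\kappa$ and $\eta$ fixed, the following are equivalent: the posterior is consistent; $R\to0$; some oracle has error probability tending to zero.*

Part (iii) adapts the optimality of selecting the $s$ largest observations (Gao and Stoev, 2020; Butucea *et al.*, 2023) to unequal magnitudes. The contribution lies in (i) and (ii), and in the resulting equivalence. Since (i) holds for every $\kappa$, an incorrect guess about sparsity does not affect consistency.

To compare with Spitzner's theorem, let $\boldsymbol W$ be its shrinkage matrix and $w$ the largest eigenvalue of $\boldsymbol W$. In that setting $\nu$ is fixed and $1-w\asymp1/n$. For some $C_n\to\infty$, its two conditions imply that every signal satisfies
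$$\frac{w}{1+w}\|\boldsymbol\mu_i\|^2\ \ge\ T+2\log s+C_n,\qquad T=\nu\log n+2\log m+C_n .$$
Take $t^2=T/w$ in (1). Markov's inequality, applied to $e^{\pm wr_i^2/2}$, gives
$$R\le m(1-w)^{-\nu/2}e^{-T/2}+\sum_{i\notin A^*}\exp\Big\{\frac T2-\frac{w\|\boldsymbol\mu_i\|^2}{2(1+w)}\Big\}=O(e^{-C_n/2}).$$
So Theorem 1 covers every sequence with $m\to\infty$ that the earlier theorem covers, and it needs no calibration to the true model. Sequences with bounded $m$ are covered by letting $\eta\to\infty$ slowly enough relative to $C_n$.

For bounded $m$, some such dependence on the sequence is unavoidable. To see this, take $p=2$ and $\nu=1$. Selectors that are consistent at $(0,0)$ flag nothing, with probability tending to one, at $(a,0)$ for each fixed $a$, by absolute continuity. The same is then true along some sequence $a_n\to\infty$, although $R\to0$ along it.

### 2.4 The price of adaptation

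The best threshold has error probability at most $R$, whereas (4) has a power of $R$ and a remainder. Both losses are unavoidable.

**Theorem 2.** *Let $\nu=1$ and $\kappa\in(0,\infty]$. Let $\psi\ge0$ be nondecreasing on $[0,\infty)$ with $\psi(x)\to0$ as $x\downarrow0$, and let $\epsilon_m\to0$. Suppose that a family of selectors, one for each $p$, has error probability at most*
$$\psi(R(\boldsymbol\mu))+\epsilon_m$$
*for all $p$ and all $\boldsymbol\mu$ with $m\ge1$ and $s\le m^{\kappa^2}$. (When $\kappa=\infty$, $s$ is unrestricted.) Then*

*(i) $\limsup_{x\downarrow0}\psi(x)/x^{1-\beta}>0$;*

*(ii) there is a finite $K$ such that $\epsilon_m\ge e^{-K\sqrt{\log m}}$ for all large $m$.*

A draw from a posterior is a selector whose error probability is $E\{1-P[\mathcal M^*|\boldsymbol Y]\}$, so Theorem 2 applies to every prior. The optimal exponent is therefore $(1+\kappa)/(1+2\kappa)$. It approaches $1$ for very sparse signals, equals $2/3$ over the class $s\le m$, and equals $1/2$ without restriction.

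## 3 Illustration: Signals of a common magnitude

Let $\nu=1$, and suppose that every signal has $|\mu_i|=a$. Write
$$\ell(x)=\sqrt{2\log x-\log\log x}.$$

**Proposition 1.** *In this setting, suppose that $m\to\infty$ and $s\to\infty$.*

*(i) The posterior of Theorem 1 is consistent if and only if*
$$\{a-\ell(m)-\ell(s)\}\sqrt{\log\min(m,s)}\to\infty. \tag{5}$$

*(ii) Suppose also that $\log m=O(\log s)$. For every nonrandom sequence of thresholds $T$, there is a sequence $a$ satisfying (5) along which the selector $\{i:r_i\le T\}$ is not consistent.*

Consider first the leading order. The boundary in (5) is at $a^2\sim(\sqrt{2\log m}+\sqrt{2\log s})^2$, whereas Spitzner's conditions require $a^2>4\log m+4\log s+2\log n$. When $\log s=o(\log m)$, the requirement on $a^2$ is asymptotically reduced by at least half. At the next order, $\ell(m)+\ell(s)$ lies below the level $\sqrt{2\log m}+\sqrt{2\log s}$ in the adaptive guarantee of Butucea *et al.* (2018).

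Part (ii) shows that the gain cannot be had by choosing a threshold more carefully, even one that depends on the true $m$ and $s$. This covers the threshold $\sqrt{2\log p}$ and Bonferroni's rule at any sequence of levels.

It also covers the posteriors of Spitzner (2014), with a nonrandom prior scale. Under the adaptive rule proposed there, the posterior odds of $\mathcal M_{A\cup\{i\}}$ to $\mathcal M_A$ are $(|A|+1)N(r_i)$, for a nonrandom decreasing function $N$. If $P[\mathcal M^*|\boldsymbol Y]>1/2$, then $mN(r_i)$ exceeds $1$ for every non-signal and is below $1$ for every signal. A nonrandom threshold then separates the two groups. The same reasoning applies when all components share fixed neutral data.

## 4 Conclusions

For independent Gaussian components with known covariance and a growing number of non-signals, ignorance of the number and magnitudes of the signals does not reduce the set of problems in which posterior consistency can be attained. It does increase the error probability, by the power identified in Theorems 1 and 2.

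The prior has limitations. Its spheres are very large, so it should not be used to estimate the nonzero means. Its posterior concentrates on $\mathcal M_{\hat A}$ even when recovery is impossible, and so does not measure uncertainty in that regime. The constants $C$ and $B_0$ have not been evaluated, although $\hat A$ involves neither and is computed by one sort. It would be useful to obtain (4) from a prior that also estimates well. Unknown covariance, dependent components and non-Gaussian likelihoods are not treated here.

## A Appendix

Let $f(t)\propto t^{\nu-1}e^{-t^2/2}$ be the density of a non-signal radius. Put $t_0=\sqrt{\nu-1}$ and
$$h(t)=-(\log f)'(t)=t-t_0^2/t,$$
read as $h(t)=t$ when $\nu=1$. Then $h(t_0)=0$, and on $[t_0,\infty)$ the derivative $h'$ is nonincreasing with $1\le h'\le2$. Write $h_k=h(t_k)$ and $g=G'$.

Let $\Lambda(x)=E\,e^{xU_1}$, where $\boldsymbol U$ is uniform on the unit sphere of $\mathbb R^\nu$. The function $\Lambda$ is log-convex, it is a power series with nonnegative coefficients, and $\Lambda(0)=1$. If $\|\boldsymbol\mu_i\|=a$, the density of $r_i$ is
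$$f(t)\,e^{-a^2/2}\Lambda(at). \tag{6}$$

**Lemma 1.**

*(a) For $t\ge t_0$ and $y\ge0$,*
$$e^{-yh(t)-2y-y^2}\le Q(t+y)/Q(t)\le e^{-yh(t)-y^2/2}.$$

*(b) One has $Q(t_0)>1/2$. For $k\ge1$,*
$$\sqrt{\log(ek)}-1\le t_k-t_0\le\sqrt{2\log(2k)},\qquad t_k-t_0\le h_k\le2(t_k-t_0).$$

*(c) Let $s\ge1$, and let $F$ be $g$ or $G$. Then $(\log F)''(t)\ge-1-\nu/t^2$. Hence, for $t_0+1\le x<z$ and $0<\omega<1$,*
$$F\big((1-\omega)x+\omega z\big)\le F(x)^{1-\omega}F(z)^{\omega}e^{\omega(1-\omega)(z-x)^2}. \tag{7}$$

*(d) The quantity $K_m=1+\nu/t_m^2$ satisfies $K_m\le5$ and $\sqrt{2K_m\log m}\le h_m+7$.*

*Proof.* (a) For $x\ge t$, the bounds on $h'$ give
$$e^{-yh(t)-2y(x-t)-y^2}\le f(x+y)/f(x)\le e^{-yh(t)-y^2/2}.$$
Integrate against $f(x)/Q(t)$ over $x>t$. Since $f(t+y)e^{y^2/2}$ is nonincreasing in $y$, the overshoot $x-t$ is stochastically no larger than a half-normal variable, so its mean is below $1$. Jensen's inequality then gives the lower bound.

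(b) For $0\le y<t_0$,
$$\log\frac{f(t_0+y)}{f(t_0-y)}=t_0^2\log\frac{t_0+y}{t_0-y}-2t_0y\ge0 .$$
Hence $Q(t_0)>1/2$, and so $t_k>t_0$. Apply (a) with $t=t_0$ and $y=t_k-t_0$ to bound $t_k-t_0$. The bounds on $h_k$ follow from $1\le h'\le2$.

(c) By (6), $g(t)=t^{\nu-1}e^{-t^2/2}L(t)$, where $L$ is a sum of log-convex functions and hence log-convex. The function
$$t^{-\nu}e^{t^2/2}G(t)=\int_0^1x^{\nu-1}e^{t^2(1-x^2)/2}L(tx)\,dx$$
is a mixture of log-convex functions, so it is log-convex too. This gives the bounds on the second derivatives. Since $(t_0+1)^2\ge\nu$, the function $\log F(t)+t^2$ is convex for $t\ge t_0+1$, which is (7).

(d) Let $K=h'(t_m)\le2$. Then
$$\log\frac{f(t_0)}{f(t_m)}=\int_{t_0}^{t_m}h\le\frac1K\int_{t_0}^{t_m}hh'=\frac{h_m^2}{2K}.$$
Also $1/2\le Q(t_0)\le f(t_0)\sqrt{\pi/2}$ and $1/(2m)\ge f(t_m+1)\ge f(t_m)e^{-h_m-1}$. Together these give $\log m\le h_m^2/(2K)+h_m+2$, so $\sqrt{2K\log m}\le h_m+3$.

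Now $K_m=K+t_m^{-2}$. Here $t_m>2/3$, because $t_m$ is at least the half-normal median, and $\sqrt{\log m}\le t_m+1$ by (b). Thus $K_m\le5$ and $\sqrt{2\log m}/t_m\le4$, which completes the proof. ∎

**Lemma 2.** *There is a constant $C=C(\kappa,\eta)$ such that*
$$P[\hat A\ne A^*]\le CR^\beta+\tfrac12e^{-\eta\sqrt{\log(em)}}.$$
*If $\kappa<\infty$ and $s\le m^{\kappa^2}$, then $R^\beta$ may be replaced by $R^{1-\beta}$.*

*Proof.* Constants $C$ depend only on $\kappa$ and $\eta$, and may change from line to line. By Lemma 1(a,b) and $\eta\ge2$,
$$mQ(t_m+\eta)\le\tfrac12e^{-\eta\sqrt{\log(em)}}. \tag{8}$$
If $s=0$, an error requires $r_{(m)}>t_m+\eta$, so (8) suffices.

Assume $s\ge1$. Take $\varepsilon>R$ and $u$ with $mQ(u)+G(u)\le\varepsilon$. It is enough to prove the bounds with $\varepsilon$ in place of $R$. One may assume that $\varepsilon$ is below a small constant depending on $\kappa$ and $\eta$, since otherwise the bounds are trivial for large $C$.

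Lemma 1(a,b) gives $mQ(t_m+2\delta_m)\ge e^{-14}/2$ and $Q(t_0+2)\ge e^{-8}/2$. Therefore
$$u\ge t_m+2\delta_m,\qquad u\ge t_0+2. \tag{9}$$
Let $\Omega$ be the event that all non-signal radii are at most $u$ and all signal radii exceed $u$. Then $P[\Omega^c]\le\varepsilon$. On $\Omega$, one has $\hat A=A^*$ provided that $m$ qualifies and no larger index does.

*Step 1: the index $m$ fails to qualify.* Let $V$ be the smallest signal radius. Put $X=h_m\cdot(V-t_m)$ and $\bar u=t_m+\eta/\beta$. By (9) and $\beta\le1/2$,
$$c_m(v)=t_m+\min\{\eta,\ \beta(v-t_m)\}\qquad\text{for }v\ge u.$$
Condition on $V$ and apply Lemma 1(a). The probability that $\Omega$ occurs and $m$ fails to qualify is at most
$$mQ(t_m+\eta)+E\big[e^{-\beta X};\ u<V<\bar u\big]. \tag{10}$$
The first term is bounded in (8). The second vanishes unless $u<\bar u$. In that case Lemma 1(a) gives
$$e^{-h_m(u-t_m)}\le C\,mQ(u)\le C\varepsilon. \tag{11}$$
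So the second term is at most $C\varepsilon^\beta$.

Now suppose that $\kappa<\infty$ and $s\le m^{\kappa^2}$, still with $u<\bar u$. Fix $t\ge t_m$ and let $\lambda=(\log G)'(t)\ge0$. By Lemma 1(c), for $y\ge0$,
$$\log s\ge\log G(t+y)\ge\log G(t)+\lambda y-K_my^2/2 .$$
Taking $y=\lambda/K_m$ gives $\lambda^2\le2K_m\log\{s/G(t)\}$.

By (11) and Lemma 1(b), $\log(1/\varepsilon)\le C\sqrt{\log(em)}$. Hence, wherever $G(t)\ge\varepsilon$, Lemma 1(d) yields
$$\lambda\le\sqrt{2K_m}\,\big(\kappa\sqrt{\log m}+C\big)\le\kappa h_m+C.$$
Since $G(u)\le\varepsilon$, integration and (11) give, for $u\le y\le\bar u$,
$$P[V\le y]\le G(y)\le C\varepsilon e^{\kappa h_m(y-u)}\le C\varepsilon^{1+\kappa}e^{\kappa h_m(y-t_m)}.$$
The second term of (10) is therefore at most
$$\int_0^\infty\beta e^{-\beta x}\min\{1,\ C\varepsilon^{1+\kappa}e^{\kappa x}\}\,dx\le C\varepsilon^{\beta(1+\kappa)/\kappa}=C\varepsilon^{1-\beta}.$$
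For the inequality, split the integral at $x=\kappa^{-1}(1+\kappa)\log(1/\varepsilon)$ and use $\kappa>\beta$.

*Step 2: some $k>m$ with $t_k\le u$ qualifies.* On $\Omega$, the value $y=r_{(k)}$ is then a signal radius in $(u,u+\eta]$, and $y\le(1-\beta)u+\beta r_{(k+1)}$. So no radius lies in $(y,z(y))$, where $z(y)=u+(y-u)/\beta$. Sum over the signal whose radius is $y$, and use independence of the others. The probability is at most
$$\int_u^{u+\eta}g(y)\exp\{1+G(y)-G(z(y))\}\,dy,$$
where the $1$ accounts for omitting that signal from $G$.

Put $\sigma=\varepsilon^{1-\beta}e^{\eta^2/\beta}$, which may be assumed to be at most $1$. By (7) with $\omega=\beta$, one has $G(y)\le\sigma\,G(z(y))^\beta$. The substitution $x=G(y)/\sigma$ bounds the integral by
$$e\sigma\int_0^\infty\exp(x-x^{1/\beta})\,dx\le C\varepsilon^{1-\beta}.$$

*Step 3: some $k>m$ with $t_k>u$ qualifies.* For such $k$, one has $1/(2k)<Q(u)\le\varepsilon/m$, so $k>m/(2\varepsilon)$. In particular $k\ge2m$, and $k$ exceeds any prescribed constant once $\varepsilon$ is small. Put $D=t_k+\eta+1-t_0$. By Lemma 1(b), one may assume $D^2\le3\log k$.

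If $k$ qualifies on $\Omega$, then $u<r_{(k)}\le t_k+\eta$ and $r_{(k+1)}\ge r_{(k)}+\delta_k$. Round $r_{(k)}$ up to a point $\xi$ of the grid $u+(\delta_k/2)\{1,2,\dots\}$. Then $\xi\le t_k+\eta+1/2$, so there are at most $2D/\delta_k\le k$ possible values of $\xi$. Moreover:

- at least $k/2$ signal radii are at most $\xi$;
- no signal radius lies in $I=(\xi,\ \xi+\delta_k/2)$.

Fix $\xi$. If $G(\xi)\le k/8$, Chernoff's bound shows that the first event has probability at most $\exp\{-k/2+(e-1)k/8\}\le e^{-k/4}$.

If $G(\xi)>k/8$, then $G(\xi)-G(u)\ge k/16$, so some $y\in(u,\xi)$ has $g(y)\ge k/(16D)$. Also, some $x\in(u-1,u)$ has $g(x)\le G(u)\le1$, and $x\ge t_0+1$ by (9). For each $z\in I$, inequality (7) gives an $\omega\in(0,1)$ such that
$$\frac k{16D}\le g(y)\le g(z)^\omega e^{D^2/4}\le g(z)^\omega k^{3/4}.$$
For large $k$ this forces $g(z)\ge k^{1/5}$ throughout $I$. The second event then has probability at most $\exp(-k^{1/5}\delta_k/2)$.

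In either case the probability is at most $k^{-3}$ for large $k$. Summing over $\xi$ and over $k>1/(2\varepsilon)$ gives at most $4\varepsilon$.

Adding $P[\Omega^c]$ to the bounds of the three steps proves the lemma. ∎

**Lemma 3.** *For fixed $p,\nu,\kappa,\eta$,*
$$\lim_{B\to\infty}\ \sup_{\boldsymbol\mu}E_{\boldsymbol\mu}\big\{1-P[\mathcal M_{\hat A}|\boldsymbol Y]\big\}=0.$$

*Proof.* Implied constants may depend on $p,\nu,\kappa,\eta$, but not on $B$, $\boldsymbol\mu$ or the data. Put $q=(\nu-1)/2$. Uniformly in $x\ge0$,
$$\Lambda(x)\asymp e^x(1+x)^{-q}. \tag{12}$$
Indeed, $\Lambda=\cosh$ when $\nu=1$. Otherwise $1-U_1$ has density proportional to $\{y(2-y)\}^{q-1}$ on $(0,2)$, so $x^qe^{-x}\Lambda(x)$ has a finite positive limit.

Write $x_l=r_{(p-l+1)}$ and $x_0=\infty$, and put
$$d_l=x_l-c_{p-l+1}(x_{l-1}),\qquad J=p-\hat m .$$
Then $d_l>0$ for $l\le J$, and $d_{J+1}\le0$ if $J<p$.

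By (6) and (12), the density of a radius is at most a constant times $\{t^2/(1+at)\}^qe^{-(t-a)^2/2}$. Since $t^2/(1+at)\le2+4(t-a)^2$, these densities are bounded uniformly in $a$. Each $d_l$ equals one of finitely many expressions $r_i-\alpha$ or $r_i-\alpha-\zeta r_{i'}$ with $i'\ne i$. So the event $\mathcal E_\gamma=\{\min_l|d_l|\ge\gamma\}$ has probability $1-O(\gamma)$, uniformly in $\boldsymbol\mu$. It suffices to show, for each $\gamma>0$, that $P[\mathcal M_{\hat A}|\boldsymbol Y]\to1$ uniformly on $\mathcal E_\gamma$.

By (3), the posterior probability of a path is proportional to its *weight*
$$\prod_{l\le j}e^{-b_l\alpha_l}\Lambda(\rho_l\,r_{i_l}).$$
Since $B\ge2$, one has $B^p\ge\rho_1\ge\dots\ge\rho_j\ge B$. The function $\log\Lambda(e^y)$ is convex in $y$, because $\Lambda$ has nonnegative coefficients. Hence
$$\Lambda(\rho x)\Lambda(\rho'x')\ge\Lambda(\rho x')\Lambda(\rho'x)\qquad\text{for }\rho\ge\rho',\ x\ge x'.$$
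Thus, with the pairs held fixed, sorting the indices of a path by decreasing radius does not lower its weight. As $\Lambda$ is increasing, the weight is largest when $r_{i_l}=x_l$ for every $l$.

Let $\Pi_j$ be the largest weight among paths of length $j$. With the convention $\zeta_1x_0=0$,
$$\sum_{l\le j}(\rho_lx_l-b_l\alpha_l)=\sum_{l\le j}b_l(x_l-\alpha_l-\zeta_lx_{l-1}).$$
Using (12) and maximizing over the pairs gives
$$\log\Pi_j=\sum_{l\le j}\{b_ld_l-q\log(1+x_l)\}+O(\log B). \tag{13}$$

Put $T=t_p+\eta+1$, and work on $\mathcal E_\gamma$ with $B$ large. A path that does not yield the model $\mathcal M_{\hat A}$ is of one of three kinds.

- *Its length is $j<J$.* For $l\le J$ one has $d_l\ge\gamma$ and $x_l\le d_l+T$. So each such summand in (13) is at least $(B-q)\gamma-qT\ge B\gamma/2$. Hence $\log(\Pi_j/\Pi_J)\le-B\gamma/2+O(\log B)$.

- *Its length is $j>J$.* Here $d_{J+1}\le-\gamma$. For later $l$, one has $x_l\le x_{J+1}\le t_p+\eta$, and the neutral radius is at least $-1$, so $d_l\le T$. Hence
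$$\log(\Pi_j/\Pi_J)\le-b_{J+1}(\gamma-pT/B)+O(\log B)\le-B\gamma/2+O(\log B).$$

- *Its length is $J$, but its indices are not those of the $J$ largest radii.* After sorting, its $l$th radius is at most $x_l$, and its last is at most $x_{J+1}\le x_J-\delta_p$. Log-convexity and $\Lambda(0)=1$ give $\Lambda(x+y)\ge\Lambda(x)\Lambda(y)$ for $x,y\ge0$. So its weight is at most $\Pi_J/\Lambda(B\delta_p)$.

The weight $\Pi_J$ is attained by a path that yields $\mathcal M_{\hat A}$, and the number of paths does not depend on $B$. The required uniform convergence follows. ∎

*Proof.* (THEOREM 1) By Lemma 3, choose $B_0$ so that the supremum there is at most $\frac12e^{-\eta\sqrt{\log(ep)}}$ for all $B\ge B_0$. One has
$$E\{1-P[\mathcal M^*|\boldsymbol Y]\}\le P[\hat A\ne A^*]+E\{1-P[\mathcal M_{\hat A}|\boldsymbol Y]\}.$$
Since $m\le p$, parts (i) and (ii) follow from Lemma 2.

Part (iii) is trivial if $s=0$, since then $R=0$. Otherwise let $a_1,\dots,a_s$ be the signal magnitudes, and give the signals uniformly random positions and independent uniform directions. The posterior probability that $S$ is the set of signals is proportional to
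$$\sum_\pi\prod_{j=1}^s\Lambda(a_jr_{\pi(j)}),$$
where $\pi$ runs over bijections from $\{1,\dots,s\}$ to $S$. This is maximized by the set of the $s$ largest radii. The Bayes error is therefore $P[U>V]$, where $U$ is the largest non-signal radius and $V$ is the smallest signal radius.

By continuity, choose $t$ with $mQ(t)=G(t)$. Both sides are at least $R/2$. By independence,
$$P[U>V]\ge P[U>t]\,P[V\le t]\ge(1-e^{-mQ(t)})(1-e^{-G(t)})\ge(1-e^{-R/2})^2.$$
This proves (iii).

Finally, if $R\to0$ and $m\to\infty$, then (i) gives posterior consistency. The prior is invariant under permutations and separate orthogonal transformations of the components, so a draw from the posterior has constant error probability on $\mathcal O(\boldsymbol\mu)$. Posterior consistency thus supplies a consistent oracle. By (iii), a consistent oracle forces $R\to0$. ∎

*Proof.* (THEOREM 2) Both parts use the constrained-risk reasoning of Brown and Low (1996): a small risk in one scenario forces a larger risk in a nearby one.

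(i) One may assume that $\psi(x)\le x^{1-\beta}$ for all small $x$, since otherwise there is nothing to prove. Constants $C$ depend only on $\kappa$. Fix a large $L$, and put $\gamma=1/32$. Let $H=\kappa$ if $\kappa<\infty$, and $H=L^2$ otherwise. Terms $o(1)$ refer to a further parameter $t\to\infty$, with $L$ fixed.

*Two scenarios.* Record an observation $z$ by $x=t(z-t)$. In this coordinate, the $N(a,1)$ density is proportional to $\exp\{(a-t)x/t-x^2/(2t^2)\}$. Take three independent Poisson processes with intensities
$$\begin{aligned}
\lambda_0(x)&=\exp\{-x-x^2/(2t^2)\},\\
\lambda_1(x)&=(\gamma/L)\exp\{x/L-L-x^2/(2t^2)\},\\
\lambda_2(x)&=\exp\{H(x-L^2)-x/t-x^2/(2t^2)\}.
\end{aligned}$$
They are samples of Poisson size from unit-variance Gaussian laws with means $0$, $(1+1/L)t$ and $(1+H)t-1$. Call them groups 0, 1 and 2. In *scenario 0* the selector receives groups 0 and 2, and in *scenario 1* it receives all three. In both, the observations are put in uniformly random order.

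The expected group sizes are of orders $te^{t^2/2}$, $te^{t^2/(2L^2)}$ and $te^{(Ht-1)^2/2}$. With probability $1-o(1)$, each size is within a factor of two of its mean. On that event $m\to\infty$, and the restriction on $s$ holds for large $t$, provided that $1/L<\kappa$. On the same event, for fixed $x$, the threshold $t+x/t$ gives
$$R\le4e^{-x}+2\gamma e^{x/L-L}+(2/H)e^{H(x-L^2)}+o(1),$$
where the middle term is absent in scenario 0.

In scenario 0, take $x=HL^2/(1+H)$, which is at least $\beta L^2/(1-\beta)-1$. This gives $R\le Ce^{-\beta L^2/(1-\beta)}$. In scenario 1, take $x=L$, which gives $R\le5e^{-L}$ when $L$ is large. The error probabilities $P_0$ and $P_1$ of the two scenarios therefore satisfy
$$P_0\le Ce^{-\beta L^2}+o(1),\qquad P_1\le\psi(5e^{-L})+o(1). \tag{14}$$

*The scenarios are close.* Poisson processes with finite intensities $\lambda$ and $\lambda'$ have Hellinger affinity $e^{-\Delta/2}$, where $\Delta=\int(\sqrt\lambda-\sqrt{\lambda'})^2$. Their total variation distance is thus at most $\sqrt\Delta$. For the signal intensities $\lambda_2$ and $\lambda_1+\lambda_2$,
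$$\Delta\le\int_{-\infty}^{L^2}\lambda_1+\int_{L^2}^\infty\frac{\lambda_1^2}{\lambda_2}\le\gamma+\frac{\gamma^2}{L^2(H-2/L)}+o(1).$$
For large $L$ and $t$ this is at most $2\gamma$, so the distance is at most $1/4$.

In scenario $j$, insert one more observation with coordinate $x$, at a uniformly random position. Let $q_j(x)$ be the probability that the selector flags exactly the original signals and the inserted observation. The non-signals have the same law in both scenarios, so $q_1(x)\le q_0(x)+1/4$.

*The inserted observation.* The Mecke equation (Last and Penrose, 2018, Theorem 4.1) states that, for a Poisson process $\mathcal N$ with intensity $\lambda$ and a nonnegative measurable $F$,
$$E\sum_{x\in\mathcal N}F(x,\mathcal N)=\int E\,F(x,\mathcal N\cup\{x\})\,\lambda(x)\,dx.$$

Let $I=[0,\beta L^2]$. In scenario 0, consider for each non-signal in $I$ the event that the selector flags exactly that observation and the signals. These are disjoint error events, so $P_0\ge\int_I\lambda_0q_0$. By (14),
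$$\int_Iq_0\le C+o(1).$$

In scenario 1, consider the event that group 1 has exactly one point in $I$ and the selector errs. Since $\int_I\lambda_1\le\gamma$, the Mecke equation gives
$$P_1\ge\int_I\lambda_1\,(1-q_1-\gamma)\ge\int_I\lambda_1\,\big(\tfrac12-q_0\big)\ge\gamma e^{-(1-\beta)L}\Big\{\frac{1-e^{-\beta L}}2-\frac CL\Big\}-o(1).$$
Let $t\to\infty$ and use (14). For all large $L$,
$$\psi(5e^{-L})\ge(\gamma/4)\,e^{-(1-\beta)L},$$
which proves (i).

(ii) Choose $d>0$ with $\psi(e^{-d^2/8})\le1/8$, and let $m$ be so large that $\epsilon_m\le1/8$. Take $p=m+1$ and $a=t_m+d$. Let $P^{(i)}$ be the law with $\mu_i=a$ and all other means zero, and let $P^{(0)}$ be the law with no signal.

Under $P^{(i)}$, the threshold $t_m+d/2$ and Lemma 1(a) give $R\le e^{-d^2/8}$. So the selector errs with probability at most $1/4$. Let $\mathcal E_i$ be the event that only $i$ is flagged and $Z_i\le a$. Then $P^{(i)}[\mathcal E_i]\ge1/4$. On $\mathcal E_i$, the likelihood ratio $dP^{(i)}/dP^{(0)}=e^{aZ_i-a^2/2}$ is at most $e^{a^2/2}$.

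Under $P^{(0)}$ one has $R=0$, and the $\mathcal E_i$ are disjoint error events. Since $t_m^2\le2\log(2m)$,
$$\epsilon_{m+1}\ge\sum_{i=1}^pP^{(0)}[\mathcal E_i]\ge\frac m4e^{-a^2/2}\ge\frac18\exp\big\{-d\sqrt{2\log(2m)}-d^2/2\big\}.$$
This proves (ii). ∎

*Proof.* (PROPOSITION 1) Let $\Phi$ be the standard normal distribution function. By Mills' ratio, for fixed $x$ and $k\to\infty$,
$$k\,\Phi\big(-\ell(k)-x/\sqrt{\log k}\big)\to e^{-\sqrt2\,x}/(2\sqrt\pi). \tag{15}$$
By monotonicity, $mQ(t)\to0$ if and only if $\{t-\ell(m)\}\sqrt{\log m}\to\infty$.

In that case $t\to\infty$. Log-concavity of $\Phi$ gives $\Phi(-t-a)/\Phi(t-a)\le\Phi(-t)/\Phi(t)$, so $G(t)\sim s\,\Phi(t-a)$. By (15), $G(t)\to0$ if and only if $\{a-t-\ell(s)\}\sqrt{\log s}\to\infty$.

A sequence $t$ with both properties exists exactly when
$$\frac{a-\ell(m)-\ell(s)}{(\log m)^{-1/2}+(\log s)^{-1/2}}\to\infty,$$
which is equivalent to (5). Theorem 1 now gives (i).

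For (ii), if $mQ(T)$ does not tend to zero, the error probability is at least $1-e^{-mQ(T)}$ for every $a$, so the selector is not consistent. Otherwise take $a=T+\ell(s)$. Then (5) holds, because $\log m=O(\log s)$. However, $G(T)\to1/(2\sqrt\pi)$ by (15), and the error probability is at least $1-e^{-G(T)}$. ∎
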